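\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\usepackage[margin=2.3cm]{geometry}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}[defi]{Remark}
\theoremstyle{plain}
\newtheorem{teo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\ceq}{\coloneqq}
\newcommand{\diam}{\operatorname{diam}}

\title[Sobolev and H\"older thresholds for the diameter of small balls]{Sobolev and H\"older thresholds for the diameter of small sub-Riemannian balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the regularity needed for small sub-Riemannian balls to have diameter twice the radius depends on the horizontal distribution. For fat distributions of rank $m\geq2$ in dimension $n$, the class $W^{2,s}$ suffices if and only if $s$ exceeds the geodesic dimension $3n-2m$; this means $s>n$ for Riemannian metrics and $s>n+2$ for contact ones. For the Engel distribution no derivative of the metric is needed: the class $C^{0,\alpha}$ suffices if and only if $\alpha\geq 2/3$.
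\end{abstract}

\maketitle

\section{Introduction}

This note asks how rough a metric on a \emph{given} distribution can be before the identity $\diam(B(q,r))=2r$ breaks down for small balls. Our first answer is the following.

\begin{teo}\label{teo_sob}
Consider a sub-Riemannian structure $(\Delta,g)$ of rank $m$ and class $W^{2,s}$ on an $n$-dimensional manifold $M$, where
\[
s>N\ceq 3n-2m.
\]
Let $p\in M$ and assume that some horizontal vector field $Z$ satisfies
\begin{equation}\label{eq_H}
\Delta_p+[Z,\Delta]_p=T_pM.
\end{equation}
Then there is $\bar r>0$ such that every point $q$ near $p$ is the midpoint of a length-minimizing curve of length $2\bar r$. In particular, for all such $q$,
\[
\diam(B(q,r))=2r\qquad\text{whenever }0<r\leq\bar r.
\]
\end{teo}

M.~Di Marco, G.~Somma and D.~Vittone \cite[Theorem~1.1]{DSV} proved the identity for all structures of class $C^{1,1}=W^{2,\infty}$, with no condition on the brackets, sharpening an asymptotic estimate of S.~Don and V.~Magnani \cite[Theorem~1.3]{DM}. Di Marco and Somma \cite{DS} then showed that it holds for radial conformally flat metrics of class $C^{1,\alpha}$, but fails for a radial $C^1$ metric on $\R^2$, and also for a non-radial one that is $C^{1,\alpha}$ for every $\alpha<1$. For general Riemannian metrics there is thus no room below $C^{1,1}$ in the H\"older scale. Theorem~\ref{teo_sob} shows that there is room in the Sobolev scale; as far as we know, this is new even when $m=n$.

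The calibration of \cite{DSV} comes from a Lipschitz Hamiltonian flow, which we do not have. The theory of Sobolev flows \cite{DL,CDL} concerns almost every initial datum in $T^*M$, whereas we need a good covector in \emph{every} fibre $T_q^*M$. We borrow from \cite{CDL,CC} the idea of integrating a maximal function of the derivatives along trajectories. When this integral is bounded, a short normal extremal is minimizing. The extremals from $q$ for which it stays bounded up to time $t$ turn out to be spread, at that time, with density at most $Ct^{-N}$. Since $t^{-N/s}$ is integrable at $0$, a stopping time argument closes the estimate. Details are in Section~\ref{sec_sob}.

For smooth structures satisfying \eqref{eq_H}, the number $N$ is the \emph{geodesic dimension} of A.~Agrachev, D.~Barilari and L.~Rizzi \cite{ABR,R}, which first appeared in N.~Juillet's work on measure contraction in Heisenberg groups \cite{J}. It is the true threshold for our problem. Recall that $\Delta$ is \emph{fat} if \eqref{eq_H} holds at every $p$ for every horizontal $Z$ with $Z(p)\ne0$.

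\begin{teo}\label{teo_sharp}
Let $(\Delta,g)$ be a smooth fat structure of rank $m\geq2$ and let $p\in M$. There is a metric on $\Delta$ of class $C^1\cap W^{2,N}$, conformal to $g$ and smooth outside $p$, for which $p$ is not an interior point of any length-minimizing curve and
\[
\diam(B(p,r))<2r\qquad\text{for all }r>0.
\]
\end{teo}

\begin{cor}\label{cor}
On a smooth fat distribution of rank $m\geq 2$, the conclusion of Theorem~\ref{teo_sob} holds for all continuous metrics of class $W^{2,s}$ if and only if $s>3n-2m$.
\end{cor}

For instance, on the first Heisenberg group, whose topological and Hausdorff dimensions are $3$ and $4$, the critical exponent is $5$. Theorem~\ref{teo_sharp} is proved in Section~\ref{sec_sharp}. When $m=n$ we use essentially the radial profile of \cite[Theorem~1.2]{DS}. When $m<n$ the new point is that all minimizers through $p$ must cross a thin cusp, and the metric only has to be changed there. The same construction shows that, without \eqref{eq_H}, no finite $s$ works for all bracket-generating distributions on $\R^3$; see Remark~\ref{rem_greiner}.

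Fat distributions have no nonconstant singular curves. Our last result shows that such curves can lower the required regularity drastically. We write $\Delta^k_p$ for the span at $p$ of the brackets of length at most $k$ of horizontal vector fields.

\begin{teo}\label{teo_engel}
\begin{enumerate}
\item[(i)] Let $\Delta$ be a smooth distribution of rank $2$ with $\dim\Delta^3_p\geq4$. Then the conclusion of Theorem~\ref{teo_sob} holds at $p$ for every metric on $\Delta$ of class $C^{0,2/3}$.
\item[(ii)] The Engel distribution on $\R^4$ carries a metric, of class $C^{0,\alpha}$ for all $\alpha<2/3$, such that $\diam(B(0,r))<2r$ for all $r>0$.
\end{enumerate}
\end{teo}

The curves used in (i) are the regular abnormal extremals of W.~Liu and H.~J.~Sussmann, who proved their local minimality for smooth metrics \cite[Theorem~5]{LS} following R.~Montgomery's example \cite{M94}; see \cite[Section~6]{RST} for a version that is uniform in families. Our proof, given in Section~\ref{sec_engel}, builds on the Liu--Sussmann argument. What we add is that it yields enough coercivity to absorb a $C^{0,2/3}$ error, and that the exponent is optimal.

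We do not know whether $N$ is optimal for every distribution satisfying \eqref{eq_H}, nor whether each smooth bracket-generating distribution admits, locally, some finite Sobolev exponent.

\section{Proof of Theorem~\ref{teo_sob}}\label{sec_sob}

Throughout the paper, function spaces are local and refer to smooth charts of $M$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{defi}
A \emph{sub-Riemannian structure of rank $m$} consists of a continuous subbundle $\Delta\subseteq TM$ of rank $m$ and a continuous metric $g$ on $\Delta$. It is \emph{of class $W^{2,s}$} if it has local orthonormal frames of class $W^{2,s}$. An absolutely continuous curve is \emph{admissible} if it is a.e.\ tangent to $\Delta$. The distance $d$ is the infimum of the $g$-lengths of admissible curves with given endpoints, a \emph{minimizer} is a curve attaining this infimum, and $B(q,r)$ is the open ball.
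\end{defi}

If $q$ is the midpoint of a minimizer of length $2\bar r$, its subarcs centred at $q$ show that $\diam(B(q,r))=2r$ for $r\leq\bar r$. So only the first assertion of Theorem~\ref{teo_sob} needs a proof.

We may assume $s<\infty$. We work in a chart with $p=0$ and cut off an orthonormal frame to obtain compactly supported vector fields $X_1,\dots,X_m\in W^{2,s}(\R^n)$. The cutoff does not affect short curves starting near $0$. Since $s>N\geq n$, these fields are of class $C^1$. Let $X$ be the $n\times m$ matrix with columns $X_i$, and put $X_u\ceq\sum_iu_iX_i$ for $u\in\R^m$.

Condition \eqref{eq_H} depends only on $Z(p)$, so after a constant rotation of the frame it holds with $Z=X_1$. If $Y$ is the matrix with columns $[X_1,X_i](0)$, this means that
\begin{equation}\label{eq_span}
|X(0)^T\zeta|^2+|Y^T\zeta|^2\geq c|\zeta|^2\qquad\text{for all }\zeta\in\R^n.
\end{equation}
We fix $\xi_0\in\R^n$ with $X(0)^T\xi_0=e_1$.

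Choose $\sigma\in(n,s)$ and let $K\ceq C\,(\mathcal M(|D^2X|^\sigma))^{1/\sigma}$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. The function $K:\R^n\to[0,\infty]$ is lower semicontinuous and belongs to $L^s(\R^n)$. For $C$ large, Morrey's inequality on the Euclidean ball of centre $x$ and radius $2|y-x|$ gives
\begin{equation}\label{eq_K}
|DX(y)-DX(x)|\leq K(x)|y-x|\qquad\text{for all }x\neq y.
\end{equation}
It is essential that $K$ is evaluated at only one of the two points, as in \cite{CC}.

\begin{defi}
A \emph{normal extremal} of $X$, with control $u$, is a $C^1$ solution $(\gamma,\lambda)$ of
\begin{equation}\label{eq_ham}
\dot\gamma=X_u(\gamma),\qquad\dot\lambda=-DX_u(\gamma)^T\lambda,\qquad u=X(\gamma)^T\lambda.
\end{equation}
\end{defi}

Along a normal extremal, $u$ is of class $C^1$ and
\begin{equation}\label{eq_udot}
\dot u_i=\langle\lambda,[X_u,X_i](\gamma)\rangle.
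\end{equation}
In particular, $|u|$ is constant and $\gamma$ is of class $C^2$. The next lemma takes the place of a calibration. We write $\|\cdot\|$ for the $L^2$ norm on the time interval under consideration.

\begin{lem}\label{lem_min}
There are $T_0,C>0$, depending only on $|\xi_0|$ and on a bound for $\|X\|_{C^1}$, with the following property. Assume \eqref{eq_K}, and let $(\gamma,\lambda)$ be a normal extremal on $[a,b]$ with
\[
b-a\leq T_0,\qquad|\lambda|\leq|\xi_0|+1,\qquad\int_a^bK(\gamma)\,dt\leq2.
\]
If $v\in L^2([a,b];\R^m)$, $\dot\eta=X_v(\eta)$ and $\eta(a)=\gamma(a)$, then
\begin{align}
\max|\eta-\gamma|&\leq C\sqrt{b-a}\,\|v-u\|,\label{eq_close}\\
\tfrac12\|v\|^2-\tfrac12\|u\|^2&\geq\langle\lambda(b),\eta(b)-\gamma(b)\rangle+\tfrac14\|v-u\|^2.\label{eq_convex}
\end{align}
In particular, $\gamma$ is a minimizer.
\end{lem}

\begin{proof}
Put $y\ceq\eta-\gamma$ and $w\ceq v-u$. Since $\dot y=X_u(\eta)-X_u(\gamma)+X_w(\eta)$, we have $|\dot y|\leq C|y|+C|w|$, and \eqref{eq_close} follows from Gronwall's lemma. By \eqref{eq_ham} and \eqref{eq_K},
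\begin{align*}
\frac{d}{dt}\langle\lambda,y\rangle
&=\langle u,w\rangle+\langle\lambda,X_u(\eta)-X_u(\gamma)-DX_u(\gamma)y\rangle+\langle\lambda,X_w(\eta)-X_w(\gamma)\rangle\\
&\leq\langle u,w\rangle+CK(\gamma)|y|^2+C|y||w|
\end{align*}
almost everywhere. Integrating and using \eqref{eq_close}, we find
\[
\langle\lambda(b),y(b)\rangle\leq\tfrac12\big(\|v\|^2-\|u\|^2-\|w\|^2\big)+C(b-a)\|w\|^2,
\]
which gives \eqref{eq_convex} when $T_0$ is small. For the last assertion, apply \eqref{eq_convex} to a competitor parametrized on $[a,b]$ with constant speed.
\end{proof}

We now look for an extremal through $q$ along which $K$ is integrable. Let $X^\ve$ and $K^\ve$ be the convolutions of $X$ and $K$ with a nonnegative mollifier supported in the ball of radius $\ve$. This smooth pair satisfies \eqref{eq_K}, with $\|X^\ve\|_{C^1}\leq\|X\|_{C^1}$ and $\|K^\ve\|_{L^s}\leq\|K\|_{L^s}$. Hence Lemma~\ref{lem_min} applies to it with the same constants.

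Let $\delta>0$ be small, let $0<\ve\leq\delta$ and $|q|\leq\delta$, and set $\Omega\ceq\{\xi\in\R^n:|\xi-\xi_0|\leq\delta\}$. For $\xi\in\Omega$, let $(\gamma_\xi,\lambda_\xi)$ be the normal extremal of $X^\ve$ starting from $(q,\xi)$, and let $u_\xi$ be its control. Then
\begin{equation}\label{eq_near}
|\gamma_\xi|+|\lambda_\xi-\xi_0|+|u_\xi-e_1|\leq C\delta\qquad\text{on }[-\delta,\delta].
\end{equation}
For $0<t\leq\delta$ define
\[
\Omega_t\ceq\Big\{\xi\in\Omega:\int_0^tK^\ve(\gamma_\xi(\tau))\,d\tau\leq1\Big\}.
\]

\begin{lem}\label{lem_spread}
If $\delta$ is small enough, there is $C$, independent of $\ve,q,t$, such that
\[
\mathcal L^n(\{\xi\in\Omega_t:\gamma_\xi(t)\in E\})\leq Ct^{-N}\mathcal L^n(E)\qquad\text{for every Borel set }E\subseteq\R^n.
\]
\end{lem}

\begin{proof}
Let $P$ be the positive definite symmetric matrix defined by
\[
|P\zeta|^2=t\,|X^\ve(q)^T\zeta|^2+t^3|\zeta|^2.
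\]
Since $X^\ve(q)$ is close to $X(0)$, which has rank $m$, we have $(\det P)^2\geq ct^{m}t^{3(n-m)}=ct^N$. We claim that
\begin{equation}\label{eq_expand}
|P(\xi'-\xi)|\leq C\,|P^{-1}(\gamma_{\xi'}(t)-\gamma_\xi(t))|\qquad\text{for all }\xi,\xi'\in\Omega_t.
\end{equation}
This implies the lemma: if $S$ is the set in the statement, then $PS$ is the image of a subset of $P^{-1}E$ under a $C$-Lipschitz map, so $\mathcal L^n(S)\leq C(\det P)^{-2}\mathcal L^n(E)$.

To prove the claim, put $y\ceq\gamma_{\xi'}-\gamma_\xi$, $\zeta\ceq\lambda_{\xi'}-\lambda_\xi$ and $w\ceq u_{\xi'}-u_\xi$ on $[0,t]$, and let $\zeta_0\ceq\xi'-\xi$. By \eqref{eq_close}, $|y|\leq C\sqrt t\,\|w\|$. We apply \eqref{eq_convex} to each of the two extremals, with the other one as $\eta$, and add the results to get
\begin{equation}\label{eq_monotone}
\tfrac12\|w\|^2\leq\langle\zeta(t),y(t)\rangle.
\end{equation}
By \eqref{eq_ham} and \eqref{eq_K} we have $|\dot\zeta|\leq C(|\zeta|+|w|+K^\ve(\gamma_\xi)|y|)$, and therefore
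\begin{equation}\label{eq_zeta}
|\zeta-\zeta_0|\leq Ct|\zeta_0|+C\sqrt t\,\|w\|\qquad\text{on }[0,t].
\end{equation}
Similarly, \eqref{eq_udot} gives
\[
\big|\dot w_i-\langle\zeta,[X^\ve_{u_\xi},X^\ve_i](\gamma_\xi)\rangle\big|\leq C|w|+C(1+K^\ve(\gamma_\xi))|y|.
\]
By \eqref{eq_near} and the continuity of $DX$, the bracket here differs from $[X_1,X_i](0)$ by $o(1)$, where $o(1)$ denotes a quantity tending to $0$ with $\delta$, uniformly in the other parameters. Integrating and using \eqref{eq_zeta}, we obtain
\[
\big|w(\tau)-X^\ve(q)^T\zeta_0-\tau Y^T\zeta_0\big|\leq o(1)\,t|\zeta_0|+C\sqrt t\,\|w\|\qquad\text{for }\tau\in[0,t].
\]
Now $\int_0^t|v_0+\tau v_1|^2d\tau\geq c(t|v_0|^2+t^3|v_1|^2)$ for all vectors $v_0,v_1$, and \eqref{eq_span} persists with $X^\ve(q)$ in place of $X(0)$. Taking $L^2$ norms thus yields
\[
c|P\zeta_0|\leq C\|w\|+o(1)\,t^{3/2}|\zeta_0|.
\]
As $t^{3/2}|\zeta_0|\leq|P\zeta_0|$, for small $\delta$ we get $|P\zeta_0|\leq C\|w\|$. The operator norm of $P$ is at most $C\sqrt t$, so \eqref{eq_zeta} also gives $|P\zeta(t)|\leq C\|w\|$. Then \eqref{eq_monotone} implies $\|w\|\leq C|P^{-1}y(t)|$, and \eqref{eq_expand} follows.
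\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo_sob}]
Fix a small $\delta$ as in Lemma~\ref{lem_spread}. By that lemma and H\"older's inequality,
\[
\int_{\Omega_t}K^\ve(\gamma_\xi(t))\,d\xi\leq C\Big(\int_{\Omega_t}K^\ve(\gamma_\xi(t))^s\,d\xi\Big)^{1/s}\leq Ct^{-N/s}\|K\|_{L^s}.
\]
Since $K^\ve$ is continuous, for $T\leq\delta$ we deduce
\[
\mathcal L^n(\Omega\setminus\Omega_T)\leq\int_\Omega\min\Big\{1,\int_0^TK^\ve(\gamma_\xi)\,dt\Big\}d\xi=\int_0^T\!\!\int_{\Omega_t}K^\ve(\gamma_\xi(t))\,d\xi\,dt\leq CT^{1-N/s}.
\]
The same estimate holds for negative times, because $(\gamma(-t),-\lambda(-t))$ is again a normal extremal; only the signs of $\xi_0$, $e_1$ and $Y$ change. As $s>N$, we can fix $T\leq T_0/2$, independent of $\ve$ and $q$, so that both exceptional sets have measure less than $\mathcal L^n(\Omega)/2$. Hence for every $\ve$ there is $\xi\in\Omega$ with $\int_{-T}^TK^\ve(\gamma_\xi)\,dt\leq2$.

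Keep $q$ fixed and let $\ve\to0$. Since $X^\ve\to X$ in $C^1$, the Arzel\`a--Ascoli theorem shows that a sequence of these extremals converges uniformly on $[-T,T]$ to a normal extremal $(\gamma,\lambda)$ of $X$ with $\gamma(0)=q$. Lower semicontinuity gives $K(x)\leq\liminf K^\ve(x_\ve)$ whenever $x_\ve\to x$, so $\int_{-T}^TK(\gamma)\,dt\leq2$ by Fatou's lemma. By Lemma~\ref{lem_min}, $\gamma$ is a minimizer. Its speed is constant, and at least $1/2$ by \eqref{eq_near}. We can therefore take $\bar r\ceq T/2$.
\end{proof}

\section{Proof of Theorem~\ref{teo_sharp}}\label{sec_sharp}

In this section $\Delta$ is a smooth distribution of rank $m\geq2$, with a smooth local frame $X$.

\begin{defi}
An admissible curve $\gamma$ with bounded control $u$ is \emph{singular} if the equation $\dot\lambda=-DX_u(\gamma)^T\lambda$ has a nonzero solution such that $\lambda(t)$ annihilates $\Delta_{\gamma(t)}$ for all $t$.
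\end{defi}

We use the following standard facts; see \cite{ABB,M02}. Being singular does not depend on the ($C^1$) frame or on the orientation of the curve. A curve is nonsingular exactly when the end-point map is a submersion at its control. Fat distributions have no nonconstant singular curves. Finally, by the Pontryagin maximum principle, which requires only $C^1$ vector fields \cite{P}, a nonsingular arclength minimizer of a $C^1$ metric is the projection of a normal extremal. As noted after \eqref{eq_udot}, it is then of class $C^2$.

\begin{lem}\label{lem_cusp}
For every $p\in M$ there are a neighbourhood $U$ of $p$ and a function $\psi\in C^1_c(U)\cap W^{2,N}$, smooth outside $p$ and with $|\psi|\leq1/2$, such that the following holds. Let $g$ be any smooth metric on $\Delta$, let $0<\ve\leq1$, and let $\gamma:[-r,r]\to U$ be an arclength minimizer of $(1+\ve\psi)^2g$ with $\gamma(0)=p$. Then $\gamma|_{[-r,0]}$ or $\gamma|_{[0,r]}$ is singular.
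\end{lem}

\begin{proof}
\emph{Step 1: the cusp.} Complete a frame of $\Delta$ to a frame of $TM$ by vector fields $Z_j$. On a small neighbourhood $U$ of $p$ we use the coordinates $(x,z)\in\R^m\times\R^{n-m}$ given by $\exp(\sum x_iX_i+\sum z_jZ_j)(p)$. Admissible curves are the solutions of $\dot z=\Theta(x,z)\dot x$, for a smooth matrix $\Theta$ with $\Theta(0)=0$. The rays $t\mapsto(tx,0)$ are admissible, so $\Theta(x,0)x=0$.

If $(x(t),z(t))$ is an admissible $C^2$ curve leaving the origin with nonzero velocity, then $\Theta(x,0)\dot x=\Theta(x,0)(\dot x-x/t)=O(t^2)$. Hence $|\dot z|\leq Ct^2+C|z|$, and for small $|t|$
\begin{equation}\label{eq_cusp}
c|t|\leq|x(t)|\leq C|t|,\qquad|z(t)|\leq C|t|^3,
\end{equation}
with constants depending on the curve.

\emph{Step 2: the function $\psi$.} For small $\rho\ceq|x|>0$ put
\[
\ell(\rho)\ceq\log(1/\rho),\qquad a(\rho)\ceq\frac1{\rho\,\ell(\rho)}.
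\]
Note that $a$ is not integrable at $0$. If $m=n$, we set $h(\rho)\ceq\rho$ and $\psi\ceq-\rho/\ell(\rho)$. Then $|D^2\psi|\leq Ca(\rho)$, which is in $L^n$ near the origin because $n\geq2$. If $m<n$, we set
\[
h(\rho)\ceq\rho^3\log\ell(\rho),\qquad\psi(x,z)\ceq-a(\rho)\,|z|^2\,\chi\Big(\frac z{h(\rho)}\Big),
\]
where $\chi$ is smooth, equal to $1$ on $\{|z|\leq1\}$ and supported in $\{|z|\leq2\}$. This function is supported in the cusp $\{|z|\leq2h(\rho)\}$ and satisfies $|D^j\psi|\leq Ca(\rho)h(\rho)^{2-j}$ for $j=0,1,2$. Since $N=m+3(n-m)$, near the origin
\[
\int|D^2\psi|^N\leq C\int_0^{\rho_0}a^Nh^{n-m}\rho^{m-1}\,d\rho=C\int_0^{\rho_0}\frac{(\log\ell)^{n-m}}{\rho\,\ell^N}\,d\rho<\infty.
\]
In both cases we put $\psi\ceq0$ where $x=0$. Then $\psi$ is of class $C^1$ and smooth outside the origin, so it belongs to $W^{2,N}$. We multiply it by a cutoff, equal to $1$ near the origin, with support so small that $|\psi|\leq1/2$.

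\emph{Step 3: a variation.} Suppose that both halves of $\gamma$ are nonsingular. Then $\gamma$ is of class $C^2$ and satisfies \eqref{eq_cusp}. From now on constants may depend on $\gamma$. Choose a Euclidean unit vector $e$, in $\{0\}\times\R^{n-m}$ if $m<n$ and orthogonal to $\dot\gamma(0)$ if $m=n$.

Let $u_0$ be the control of $\gamma$ in a smooth $g$-orthonormal frame, so that $2/3\leq|u_0|\leq2$. We apply the implicit function theorem to the end-point maps of the two halves. It provides a smooth map $\theta\mapsto u_\theta\in L^\infty([-r,r];\R^m)$, defined near $0$, such that the curve $\gamma_\theta$ with control $u_\theta$ and $\gamma_\theta(0)=\theta e$ has the same endpoints as $\gamma$. Uniformly in $t$ we have $\gamma_\theta=\gamma+\theta V+O(\theta^2)$, where $V$ is Lipschitz and $V(0)=e$.

The length of $\gamma_\theta$ is $L(\theta)=\int(1+\ve\psi(\gamma_\theta))|u_\theta|\,dt$. Since $\psi$ is Lipschitz and $\theta\mapsto|u_\theta|\in L^\infty$ is smooth, minimality gives, for small $\theta>0$,
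\begin{equation}\label{eq_second}
0\leq L(\theta)+L(-\theta)-2L(0)=\ve\int_{-r}^rS_\theta\,|u_0|\,dt+O(\theta^2),
\end{equation}
where $S_\theta\ceq\psi(\gamma+\theta V)+\psi(\gamma-\theta V)-2\psi(\gamma)$.

\emph{Step 4: the contradiction.} Fix a small $t_0>0$ and a large $R$, and define $t_\theta$ by $h(t_\theta)=R\theta$. Then $t_\theta\to0$ as $\theta\to0$. We consider three ranges of $t$.

For $|t|\geq t_0$ we have $S_\theta=O(\theta^2)$, because $\gamma$ is injective and so stays away from the origin.

The integral of $|S_\theta|$ over $|t|\leq t_\theta$ is also $O(\theta^2)$. If $m=n$, this follows from $|S_\theta|\leq C\theta$. If $m<n$, the $x$-component of $V$ is $O(t)$, so $\rho$ is comparable to $|t|$ at the three points involved. Hence $|S_\theta|\leq Ch(|t|)^2/|t|$, whose integral is at most $Ch(t_\theta)^2$.

Finally, let $t_\theta\leq|t|\leq t_0$ and consider a point $\gamma(t)+\theta'V(t)$ with $|\theta'|\leq\theta$. At this point $\rho$ is comparable to $|t|$, and we claim that
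\[
D^2\psi[V(t),V(t)]\leq-\tfrac12a(\rho).
\]
If $m=n$, the radial eigenvalue of $D^2\psi$ is negative and the tangential ones are at most $-a(\rho)$. The claim follows because $V(t)$ is almost tangential when $t_0$ is small and $R$ is large. If $m<n$, the same choice and \eqref{eq_cusp} give $|z|\leq C|t|^3+C\theta<h(\rho)$, so $\psi=-a(\rho)|z|^2$ near our point. Since $V(t)=e+O(\rho)$, we get $D^2\psi[V,V]=-a(\rho)(2+O(\rho))$, which proves the claim. Thus $S_\theta(t)\leq-c\theta^2a(|t|)$ in this range.

Altogether, \eqref{eq_second} yields $0\leq C-c\ve\int_{t_\theta}^{t_0}a(t)\,dt$, which is false for small $\theta$.
\end{proof}

\begin{rem}\label{rem_metric}
Let $\Delta$ be bracket-generating, so that $(M,d)$ is a length space with the manifold topology. If the closed ball of centre $p$ and radius $r$ is compact, then $\diam(B(p,r))=2r$ if and only if there are $q_1,q_2$ with
\[
d(p,q_1)=d(p,q_2)=r,\qquad d(q_1,q_2)=2r.
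\]
In that case, concatenating minimizers from $q_1$ to $p$ and from $p$ to $q_2$ gives a minimizer with midpoint $p$. Moreover, $\diam(B(p,r'))\leq\diam(B(p,r))+2(r'-r)$ for $r'>r$, so a strict inequality at one radius passes to all larger ones (compare \cite[Lemma~2.1]{DS}).
\end{rem}

\begin{proof}[Proof of Theorem~\ref{teo_sharp}]
Take the metric $(1+\psi)^2g$, with $\psi$ as in Lemma~\ref{lem_cusp}. If $p$ were interior to a minimizer, a short subarc centred at $p$ would have a singular half, which fatness excludes. By Remark~\ref{rem_metric}, $\diam(B(p,r))<2r$ for all small $r$, and hence for all $r$.
\end{proof}

\begin{rem}\label{rem_greiner}
For even $k\geq2$ consider on $\R^3$ the bracket-generating vector fields
\[
X_1=\pp_{x_1}-|x|^kx_2\,\pp_z,\qquad X_2=\pp_{x_2}+|x|^kx_1\,\pp_z.
\]
Since $[X_1,X_2]=(k+2)|x|^k\pp_z$, the distribution is contact outside the $z$-axis, which contains no nonconstant admissible curve. So all singular curves are constant. Along an admissible $C^2$ curve through the origin, $\dot z=|x|^k(x_1\dot x_2-x_2\dot x_1)=O(|t|^{k+2})$, so \eqref{eq_cusp} holds with exponent $k+3$ instead of $3$. The proof above applies with $h(\rho)\ceq\rho^{k+3}\log\ell(\rho)$, and now $\psi\in W^{2,k+5}$. Thus for every $s<\infty$ there is a bracket-generating $W^{2,s}$ structure on $\R^3$ with $\diam(B(0,r))<2r$ for all $r>0$.
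\end{rem}

\section{Proof of Theorem~\ref{teo_engel}}\label{sec_engel}

We need coordinates adapted to a regular abnormal extremal through $q$, with bounds independent of $q$. The construction is a variant of the one in \cite{LS} and is carried out in Appendix~\ref{app}.

\begin{lem}\label{lem_coord}
Let $\Delta$ be smooth of rank $2$, with $\dim\Delta_p^3\geq4$. There are $\delta,c,C>0$ such that every $q$ near $p$ is the origin of coordinates $(x,y,z)\in(-\delta,\delta)^n$, with $x,y\in\R$ and $z\in\R^{n-2}$, having the following properties.
\begin{enumerate}
\item The transition maps to and from a fixed chart at $p$ have $C^4$ norm at most $C$.
\item $\Delta$ is spanned by $\pp_y$ and $W\ceq\pp_x+F\cdot\pp_z$, where $\|F\|_{C^3}\leq C$.
\item There is a smooth $\mu:(-\delta,\delta)\to\R^{n-2}$, with $|\mu|\leq C$, such that at the points $(x,0,0)$
\[
F=0,\qquad\mu\cdot\pp_yF=0,\qquad\mu'=-(\pp_zF)^T\mu,\qquad\mu\cdot\pp_y^2F\geq c.
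\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{teo_engel}\,(i)]
We use the coordinates of Lemma~\ref{lem_coord}; all constants are independent of $q$. It suffices to find $r>0$, independent of $q$, such that the segment $[-r,r]$ of the $x$-axis is a minimizer, since both its halves have length at least $cr$. Let $L_0\leq Cr$ be the length of this segment. Let $\eta:[0,T]\to M$ be an admissible curve with the same endpoints, parametrized by arclength, with $T\leq L_0$. We must show that $T=L_0$.

For small $r$ the curve $\eta=(x,y,z)$ stays in the chart, and $\dot\eta=\dot xW+\dot y\pp_y$ with $|\dot x|+|\dot y|\leq C$. Put
\[
I\ceq\int_0^Ty^2\,dt,\qquad\omega\ceq\sqrt{I/T},\qquad y_*\ceq\max|y|\leq CT.
\]
The Cauchy--Schwarz inequality and $|\dot z|\leq C(|y|+|z|)$ give
\begin{equation}\label{eq_yz}
\int_0^T|y|\,dt\leq T\omega,\qquad\max|z|\leq CT\omega.
\end{equation}

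\emph{Step 1: the excess.} Let $\nu(t)$ be the norm of $\dot xW+\dot y\pp_y$ computed at $(x(t),0,0)$ rather than at $\eta(t)$. Then
\begin{equation}\label{eq_nu}
|\nu-1|\leq C(|y|+|z|)^{2/3}\leq\tfrac12.
\end{equation}
Let $f_1(x)\ceq|W|_g$ and $f_2(x)\ceq g(W,\pp_y)/|W|_g$, both evaluated at $(x,0,0)$. These functions are of class $C^{0,2/3}$. Define
\[
e\ceq\nu-f_1(x)\dot x-f_2(x)\dot y,\qquad E\ceq\int_0^Te\,dt.
\]
Orthogonal decomposition along $W$ shows that $\nu^2\geq(f_1\dot x+f_2\dot y)^2+c\dot y^2$. Therefore $e\geq0$ and $\dot y^2\leq Ce$. It follows that $f_1\dot x\geq\frac12-e-C\sqrt e\geq\frac14-Ce$, and so
\begin{equation}\label{eq_forward}
\dot x\geq c-Ce.
\end{equation}

\emph{Step 2: coercivity.} Put $k(x)\ceq\frac12\mu(x)\cdot\pp_y^2F(x,0,0)\in[c,C]$. By Lemma~\ref{lem_coord}\,(3) and Taylor's formula,
\[
\frac d{dt}\big(\mu(x)\cdot z\big)=\dot x\,(\mu'\cdot z+\mu\cdot F)=k(x)\,\dot x\,y^2+O\big(|y|^3+|y||z|+|z|^2\big).
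\]
The left-hand side has zero integral, because $z$ vanishes at both endpoints. By \eqref{eq_yz}, the integral of the remainder is $O(TI)$. Hence \eqref{eq_forward} gives $cI\leq Cy_*^2E+CTI$, that is, $I\leq Cy_*^2E$ for small $r$. On the other hand, $y_*^3\leq3\int_0^Ty^2|\dot y|\,dt\leq CI$. Combining the two, we get $I^{1/3}\leq CE$, or equivalently
\begin{equation}\label{eq_coercive}
T\omega^{2/3}\leq CT^{2/3}E.
\end{equation}

\emph{Step 3: absorbing the errors.} We have $\int_0^Tf_1(x)\dot x\,dt=L_0$. By \eqref{eq_yz}, \eqref{eq_nu} and H\"older's inequality, $\int_0^T\nu\,dt\leq T+CT\omega^{2/3}$. We claim that also
\[
\Big|\int_0^Tf_2(x)\dot y\,dt\Big|\leq CT\omega^{2/3}.
\]
This is clear if $\omega=0$. Otherwise, mollifying $f_2$ at scale $\omega\leq CT$ gives a function $\tilde f$ with $|f_2-\tilde f|\leq C\omega^{2/3}$ and $|\tilde f'|\leq C\omega^{-1/3}$. The claim then follows from \eqref{eq_yz} and the identity $\int\tilde f(x)\dot y\,dt=-\int\tilde f'(x)\dot x\,y\,dt$.

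These three estimates and \eqref{eq_coercive} yield
\[
E\leq T-L_0+CT^{2/3}E.
\]
For small $r$ we conclude that $T-L_0\geq E/2\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo_engel}\,(ii)]
We realize the Engel distribution as the span of
\[
W=\pp_x+y\,\pp_{z_1}+y^2\pp_{z_2}\qquad\text{and}\qquad\pp_y.
\]
Let $g_0$ make these fields orthonormal. Its distance $d_0$ is proper, invariant under translations in $x$, and homogeneous under the dilations with weights $(1,1,2,3)$. Along a singular curve of unit speed, the components $\lambda_{z_1},\lambda_{z_2}$ of the covector are constant and not both zero, and $0=\langle\lambda,[\pp_y,W]\rangle=\lambda_{z_1}+2y\lambda_{z_2}$. So $y$ is constant, and every singular minimizer starting from $0$ is a segment of the $x$-axis.

Let $\mathcal F$ be the Fr\'echet space obtained by completing $C_c^\infty(\R^4)$ with respect to the global $C^{0,\alpha}$ norms, $\alpha<2/3$. It contains $C_c^1(\R^4)$, and its open subset $\mathcal O\ceq\{\|\varphi\|_\infty<1\}$ is a Baire space. To $\varphi\in\mathcal O$ we associate the metric $g_\varphi\ceq\exp(2\varphi)g_0$. Take $U$ and $\psi$ from Lemma~\ref{lem_cusp} at $p=0$, with $U$ bounded. For $r$ so small that $U$ contains the $d_0$-ball of centre $0$ and radius $3r$, set
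\[
\mathcal O_r\ceq\{\varphi\in\mathcal O:\diam(B(0,r))=2r\text{ for the metric }g_\varphi\}.
\]
Uniform convergence of conformal factors implies locally uniform convergence of distances, so $\mathcal O_r$ is closed in $\mathcal O$ by Remark~\ref{rem_metric}. We show that it has empty interior. By Baire's theorem some $\varphi\in\mathcal O$ then lies outside $\mathcal O_{1/j}$ for all large $j$, and Remark~\ref{rem_metric} completes the proof.

It is enough to approximate a given $\varphi\in\mathcal O\cap C_c^\infty$ by elements of $\mathcal O\setminus\mathcal O_r$. Choose nonnegative functions $\chi\in C_c^\infty(-1,1)$ and $\kappa\in C_c^\infty(\R^4)$, with $\chi(0)=1$ and $\kappa=1$ on $U$, and put
\[
\varphi_\delta\ceq\varphi+\delta^{2/3}\log(1/\delta)\,\chi(y/\delta)\,\kappa.
\]
Then $\varphi_\delta\to\varphi$ in $\mathcal F$ as $\delta\to0$. Let $l\ceq r/3$, let $\Gamma_\pm$ be the segment from $0$ to $(\pm l,0,0,0)$, and let $L_\pm$ be its $g_\varphi$-length. The $g_{\varphi_\delta}$-length of $\Gamma_\pm$ is at least $L_\pm+c\,\delta^{2/3}\log(1/\delta)$.

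To build a competitor, start from $0$ and follow the fields $\pp_y,\pm W,-\pp_y,\pm W,\pp_y$ for the times $\delta,l/2,2\delta,l/2,\delta$, respectively. The two long arcs lie within Euclidean distance $C\delta$ of the axis, and $\varphi_\delta=\varphi$ on them. Hence this path has $g_{\varphi_\delta}$-length at most $L_\pm+C\delta$. It ends at $(\pm l,0,0,\pm l\delta^2)$, which by homogeneity is at distance at most $C\delta^{2/3}$ from $(\pm l,0,0,0)$. So, for small $\delta$, neither $\Gamma_+$ nor $\Gamma_-$ is a minimizer of $g_{\varphi_\delta}$.

Fix such a $\delta$ and let $\tilde\varphi\ceq\varphi_\delta+\log(1+\ve\psi)$. As $\ve\to0$ we have $\tilde\varphi\to\varphi_\delta$ in $\mathcal F$, so for small $\ve$ the segments $\Gamma_\pm$ are not minimizers of $g_{\tilde\varphi}$ either. If $\tilde\varphi\in\mathcal O_r$, then $0$ is the midpoint of a $g_{\tilde\varphi}$-minimizer of length $2r$, which is contained in $U$. By Lemma~\ref{lem_cusp} one of its halves is singular. This half is a segment of the $x$-axis of $g_{\tilde\varphi}$-length $r$, so it contains $\Gamma_+$ or $\Gamma_-$, a contradiction.
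\end{proof}

\appendix

\section{Existence of adapted coordinates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem_coord}]
Fix a chart at $p$ and a smooth frame $X_1,X_2$ of $\Delta$. Put $X_{12}\ceq[X_1,X_2]$ and $X_{i12}\ceq[X_i,X_{12}]$. For each of these five fields $X_J$, let $h_J(q,\lambda)\ceq\langle\lambda,X_J(q)\rangle$, and set $H\ceq(h_{112}^2+h_{212}^2)^{1/2}$.

Four of the five fields are linearly independent on a compact neighbourhood of $p$. For $q$ in this neighbourhood, choose in their span at $q$ a unit vector $\lambda_q$ orthogonal to $X_1(q),X_2(q),X_{12}(q)$. Its scalar product with one of the four is bounded away from zero, so $H(q,\lambda_q)\geq c$.

On the open set $\{H>0\}$ consider the smooth system
\[
\dot\gamma=X_u(\gamma),\qquad\dot\lambda=-DX_u(\gamma)^T\lambda,\qquad u=(-h_{212},h_{112})/H,
\]
where, as before, $DX_u=\sum_iu_iDX_i$. The initial data $(q,\lambda_q)$ lie in a compact subset of $\{H>0\}$. The corresponding solutions therefore exist on a common interval, with uniform bounds on derivatives of every order. For every smooth vector field $Z$,
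\begin{equation}\label{eq_adjoint}
\frac d{dt}\langle\lambda,Z(\gamma)\rangle=\langle\lambda,[X_{u(t)},Z](\gamma)\rangle.
\end{equation}
Thus $\dot h_{12}=u_1h_{112}+u_2h_{212}=0$, $\dot h_1=-u_2h_{12}$ and $\dot h_2=u_1h_{12}$. It follows that $\lambda(t)$ annihilates $\Delta^2_{\gamma(t)}$ for all $t$.

Let $v\in\R^2$ be the value of $(h_{112},h_{212})/H$ at $(q,\lambda_q)$, so that $\det(v,u(0))=1$. Let $A$ be a linear isometry of $\R^{n-2}$ onto the Euclidean orthogonal complement of $\Delta_q$. The map
\[
(x,y,z)\mapsto\exp(yX_v)(\gamma(x)+Az)
\]
has uniformly bounded derivatives and a uniformly invertible differential at the origin. It therefore defines coordinates on a cube of fixed size, and (1) holds. In these coordinates $X_v=\pp_y$ and $\gamma(t)=(t,0,0)$. After a uniform reduction of the cube, $\Delta$ projects isomorphically onto the $(x,y)$-plane. The horizontal lift $W$ of $\pp_x$ gives (2), and $F=0$ on the axis because $\gamma$ is admissible.

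Since $\lambda$ annihilates $\Delta$, it has the form $(0,0,\mu)$. Since it annihilates $[\pp_y,W]=\pp_yF\cdot\pp_z$, we have $\mu\cdot\pp_yF=0$. The field $W-X_{u(t)}$ is horizontal and vanishes at $\gamma(t)$, so its bracket with any $Z$ is horizontal at that point. We may thus replace $X_{u(t)}$ by $W$ in \eqref{eq_adjoint}, and the choice $Z=\pp_{z_j}$ gives $\mu'=-(\pp_zF)^T\mu$.

Finally, $[\pp_y,W]=bX_{12}$ up to a horizontal field, where $b$ is smooth and $b(q)=\det(v,u(0))=1$. Consequently
\[
\mu(0)\cdot\pp_y^2F(0)=\langle\lambda_q,[\pp_y,[\pp_y,W]](q)\rangle=\langle\lambda_q,[X_v,X_{12}](q)\rangle=H(q,\lambda_q)\geq c.
\]
By the uniform bounds, this inequality persists along the axis once $c$ and $\delta$ are reduced. This proves (3).
\end{proof}

\end{document}
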